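# Optimal Additive Errors under Submodular and Cardinality Constraints: For Every Objective, but Not for Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the additive error can be reduced in two problems with a monotone submodular cost $g$, given by a value oracle on $n$ elements. SCSK-C maximizes $f(S)$ subject to $|S|\le k$ and $g(S)\le\theta$. DIFF-C maximizes $f(S)-g(S)$ subject to $|S|\le k$. Padmanabhan, Zhu, Basu and Pavan gave guarantees of the form $(1-1/e)\mathrm{OPT}-A$, with an efficiently computable, data-dependent $A$.

We first show that no procedure with polynomially many queries reports a near-best error on every instance. For each such procedure there is an instance of SCSK-C on which $O(n\log n)$ values of $g$ prove the greedy solution optimal, while the procedure certifies only a factor $O(\log^2 n/n)$.

We then determine the best error objective by objective. For every $f$ and every list of upper bounds on the singleton costs, we prove a lower bound for both problems. A deterministic algorithm with polynomially more queries and unrestricted computation matches it up to a slack of $O(\epsilon\lambda)$ in cost. Here $\epsilon>0$ is any constant and $\lambda$ is the sum of the $k$ largest singleton bounds. For DIFF-C with monotone submodular $f$, we also give a polynomial-time algorithm with multiplicative factor $1$. For every such $f$, its computable additive error is optimal against worst-case costs, up to a constant factor and a square-root sampling term.

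## 1 INTRODUCTION

Let $V$ be a set of $n$ elements. A function $g:2^V\to\mathbb R$ is *submodular* if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$. We call $g$ a *cost* if it is submodular, monotone and zero on $\emptyset$. Such functions model goods that are cheaper in bundles. An algorithm that sees $g$ only through a value oracle must discover where the discounts are, and this limits the guarantees it can give.

**SCSK-C and DIFF-C.** Both problems have an objective $f$, a cost $g$ and a size bound $k\le n$. We write their optimal values as
$$\mathrm{OPT}_\theta=\max\{f(S):|S|\le k,\ g(S)\le\theta\},\qquad h^*=\max_{|S|\le k}h(S),\quad h=f-g.$$
A *$q$-query algorithm* knows everything except $g$ and evaluates $g$ adaptively on at most $q$ arbitrary sets. It may use randomness and unlimited computation. For a vector $c$, we write $c(S)=\sum_{a\in S}c_a$. Given *prices* $c\ge0$, let $\mathcal G_c$ be the class of costs with $g(\{a\})\le c_a$ for all $a$.

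**Data-Dependent Errors.** For monotone submodular $f$, Padmanabhan et al. [2023] show that the greedy solution $X$ of SCSK-C satisfies $f(X)\ge(1-1/e)\mathrm{OPT}_\theta-A$, where $A$ is computed during the run. They derive a similar guarantee for DIFF-C. They also prove that, for SCSK-C, $A$ cannot be replaced by a universal constant. This leaves open how small the error can be for the data at hand. One can ask for an error that is best for each instance $(f,g)$. One can also fix the objective, such as the influence function of a given network, and ask for the best error against an unknown cost.

**Our Contributions.** The first goal is impossible, and the second is attainable up to a small slack.

*No best error for every instance.* Theorem 1 separates approximation factors that can be verified from those that can be computed. The gap is $\Omega(n/\log^2n)$, even when $f(S)=|S|$ and $g$ is a matroid rank function.

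*A tight lower bound for every objective.* We define an extension $\tilde f$ of $f$ to $[0,1]^V$ that measures how much value can be concealed from $q$ queries. For every $f$, every price list and every multiplicative factor, it gives a formula for the optimal additive error of SCSK-C (Theorems 2 and 3) and of DIFF-C (Theorem 4). The objective need not be submodular, and the size bound may be replaced by any family of sets containing $\emptyset$.

These three theorems concern queries rather than running time. The matching algorithm makes $(nq/\epsilon)^{O(1/\epsilon^3)}$ queries. The bounds agree up to $5\epsilon\lambda$, where $\lambda=\max_{|S|\le k}c(S)$. For SCSK-C this slack is in the budget of the benchmark, so for constant $\epsilon$ the result is informative for budgets of order $\lambda$.

*An efficiently computable error.* For DIFF-C with monotone submodular $f$ and no price bounds, Theorem 5 gives a polynomial-time algorithm with $h(S)\ge h^*-A$. For every such $f$, no $q$-query algorithm guarantees an error below $A/(8e)$, apart from a square-root sampling term.

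**Prior and Related Work.** Iyer and Bilmes [2013] give nearly tight worst-case bicriteria bounds for submodular budgets. For differences of submodular functions, Iyer and Bilmes [2012] prove inapproximability and give computable additive bounds. Perrault et al. [2021] give guarantees that scale down $f$ alone. Computable upper bounds on the optimum are studied by Balkanski et al. [2021] for a cardinality constraint and by Zhang et al. [2026] for a modular budget.

Hiding a cheap set inside a uniform matroid is due to Svitkina and Fleischer [2011] and Goemans et al. [2009]. Our hard costs generalize theirs. Goel et al. [2009] and Iwata and Nagano [2009] prove oracle lower bounds for particular constraint families. The closest general technique is the symmetry gap [Vondrák, 2013], which Ene et al. [2013] relate to integrality gaps for minimization. It produces hard instances by enlarging the ground set, whereas our lower bounds keep the given objective and ground set. We know of no earlier matching bounds for every objective under a budget or cardinality constraint.

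Our query algorithm uses the potential argument behind weak regularity and boosting [Frieze and Kannan, 1999, Trevisan et al., 2009]. Feldman [2017] uses a similar argument to characterize statistical query complexity. Our efficient algorithm takes one step of the procedure of Narasimhan and Bilmes [2005], restricted to the greedy set.

## 2 HARDNESS OF FINDING THE BEST FACTOR

Two standard observations are used in all of our lower bounds.

**OBSERVATION 1.** *Let sets $Z_\alpha\subseteq V$ and numbers $y_\alpha\ge0$ be indexed by a finite lattice. Suppose that*
$$Z_{\alpha\vee\alpha'}=Z_\alpha\cup Z_{\alpha'},\qquad Z_{\alpha\wedge\alpha'}=Z_\alpha\cap Z_{\alpha'},\qquad y_{\alpha\vee\alpha'}+y_{\alpha\wedge\alpha'}=y_\alpha+y_{\alpha'},$$
*and that the bottom index has $Z=\emptyset$ and $y=0$. Then $g(T)=\min_\alpha[y_\alpha+c(T\setminus Z_\alpha)]$ belongs to $\mathcal G_c$. For a chain of sets, the three identities hold automatically.*

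*Proof.* The function is monotone and $0\le g(T)\le c(T)$. Checking one element at a time gives
$$c(T\setminus Z)+c(T'\setminus Z')\ge c\big((T\cup T')\setminus(Z\cup Z')\big)+c\big((T\cap T')\setminus(Z\cap Z')\big).$$
Apply this to the minimizing indices for $T$ and $T'$ to obtain submodularity. □

**OBSERVATION 2.** *Let $g_0$ be a fixed cost and $g$ a random cost with $\Pr[g(T)\ne g_0(T)]\le\eta$ for each fixed $T$. Run a $q$-query algorithm on both, with the same coins. With probability at least $1-(q+1)\eta$, the outputs coincide and, if the output is a set $S$, $g(S)=g_0(S)$.*

*Proof.* Fix the coins and take a union bound over the queries and the output of the run on $g_0$. □

Fix $f$, $k$ and a benchmark budget $\beta$. A procedure is *sound* if, for every cost, it outputs a number $U\ge\mathrm{OPT}_\beta$ with probability at least $2/3$. An algorithm that reports a valid guarantee $f(S)\ge d\cdot\mathrm{OPT}_\beta-A$ gives the sound bound $U=(f(S)+A)/d$. Taking $\beta$ below the true budget $\theta$ only makes soundness easier.

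**THEOREM 1.** *There is an absolute constant $\kappa$ with the following property. Let $n\ge2$, $q\ge1$, $\ell=\ln(nq)$ and $f(S)=|S|$. Let $\beta,\theta,k$ be integers with*
$$\kappa\ell\le\beta\le\theta\le k\le\frac{\beta n}{\kappa\theta\ell}.$$
*For every sound $q$-query procedure there is a matroid rank function $g$ such that:*

*(a) $\mathrm{OPT}_\theta=\theta$, and the greedy algorithm attains this value;*

*(b) there is a list of $O(n\log n)$ sets such that every cost agreeing with $g$ on the list has $\mathrm{OPT}_\theta\le\theta$;*

*(c) on $g$, the procedure outputs $U\ge k$ with probability greater than $1/2$.*

*Proof.* Put
$$r=\theta+1,\qquad \eta=\frac1{100(q+1)},\qquad s=\lceil6r\ln n\rceil,\qquad K=s+\lceil r\ln(s/\eta)\rceil.$$
Then $K=O(\theta\ell)$. For large enough $\kappa$ we have $n>100$, $r\le n$, $2^{-\beta}\le\eta$ and $eKk/(\beta n)\le1/2$. We construct two random costs that both resemble $g_0(T)=\min\{|T|,K\}$.

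*A cost that hides a solution.* For a uniformly random $k$-set $R$, let
$$g_R(T)=\min\{|T|,\ \beta+|T\setminus R|,\ K\}.$$
This is a cost by Observation 1, and it has $\mathrm{OPT}_\beta=k$. Given $T$, fix a subset $T'$ of size $g_0(T)$. If $|T'\cap R|\le\beta$, then $g_R(T)=g_0(T)$. Hence
$$\Pr[g_R(T)\ne g_0(T)]\le\binom K\beta\Big(\frac kn\Big)^\beta\le2^{-\beta}\le\eta.$$
By soundness and Observation 2, the procedure outputs $U\ge k$ on $g_0$ with probability at least $2/3-0.01$.

*A cost that hides a proof.* Form sets $P_1,\dots,P_s$ by placing each element in each set independently with probability $1/r$. Put $P_j=V$ for $s<j\le K$. Let $g_P(T)$ be the size of a largest matching of elements $a\in T$ to distinct indices $j$ with $a\in P_j$. This is the rank function of a transversal matroid.

We claim that $\Pr[g_P(T)\ne g_0(T)]\le\eta$. Since $g_P\le g_0$ and $g_P$ is monotone, we may assume $|T|\le K$. For $j=1,2,\dots$, match an unmatched element of $T$ to $j$, until at most $K-s$ elements remain. Match those to the copies of $V$. There are at most $s$ steps, and each uses a fresh $P_j$, so each fails with probability at most $e^{-(K-s)/r}\le\eta/s$. This proves the claim. The procedure therefore outputs $U\ge k$ on $g_P$ with probability at least $2/3-0.02$.

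The list in (b) consists of $V\setminus P_j$ and $(V\setminus P_j)\cup\{a\}$, for $j\le s$ and $a\in P_j$. Its expected length is $s(1+n/r)=O(n\log n)$. Call $P$ *good* if both of the following hold:

- The list has at most $100$ times its expected length.
- Every $T$ with $1\le|T|\le r$ meets some $P_j$, $j\le s$, in exactly one element.

The second condition says that the sets form a selective family [Clementi et al., 2001]. If $|T|=t\le r$, then $\Pr[|T\cap P_j|=1]\ge t/(er)$. So that condition fails with probability at most
$$\sum_{t\ge1}n^te^{-st/(er)}\le\sum_{t\ge1}n^{-t}\le0.01.$$
The first fails with probability at most $0.01$ by Markov's inequality. As $2/3-0.04>1/2$, some good $P$ satisfies (c). Take $g=g_P$.

No matching of $V\setminus P_j$ uses the index $j$, so adding any $a\in P_j$ to this set raises $g$ by exactly $1$. Let $g'$ be a cost that agrees with $g$ on the list. For $1\le|T|\le r$, choose $j$ with $T\cap P_j=\{a\}$. Submodularity gives
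$$g'(T)-g'(T\setminus\{a\})\ge g'\big((V\setminus P_j)\cup\{a\}\big)-g'(V\setminus P_j)=1.$$
By induction, $g'(T)\ge|T|$ whenever $|T|\le r$. Thus every set of more than $\theta$ elements exceeds the budget, which proves (b). Every set of at most $\theta$ elements is feasible for $g$, which proves (a). □

For polynomial $q$, take $\beta=\theta=\lceil\kappa\ell\rceil$ and $k=\lfloor n/(\kappa\ell)\rfloor$. The certified factor is then at most $\theta/k=O(\log^2n/n)$, although greedy is optimal. Now modify the procedure so that it also checks the list in (b), and outputs $\min\{U,\theta\}$ when the values match. The new procedure is sound and never worse, and it certifies optimality on this instance. So every sound procedure can be improved enormously on some instance, with $O(n\log n)$ more queries.

The theorem also allows $\theta=k/10$ and $\beta=k/20$. The obstruction thus survives the budget slack that we permit next.

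## 3 THE OPTIMAL ERROR FOR SCSK-C

Fix a family $\mathcal F\subseteq2^V$ containing $\emptyset$, an arbitrary objective $f:\mathcal F\to\mathbb R_{\ge0}$, and prices $c$ with $\lambda=\max_{S\in\mathcal F}c(S)>0$. Outputs and optima now range over $\mathcal F$. The two problems of the introduction are the case $\mathcal F=\{S:|S|\le k\}$.

Fix $q$ and an integer $L\ge2$, and put $\epsilon=1/L$ and $Q=2L(q+1)$. For $x\in[0,1]^V$, let $x^t=\{a:x_a\ge t\}$. The Lovász extension of a set function $\Phi$ is $\hat\Phi(x)=\int_0^1\Phi(x^t)\,dt$.

A set $T$ *exposes* $R$ at $x$ if it overlaps $R$ noticeably more than $x$ predicts:
$$c(R\cap T)>\sum_{a\in T}c_a(x_a+\epsilon)+\epsilon^2\lambda.\tag{1}$$
A family is *hidden* at $x$ if it carries a probability distribution under which each fixed $T$ exposes the random member with probability at most $1/Q$. The *hidden extension* of $f$ is
$$\tilde f(x)=\max\big\{u\in f(\mathcal F):\ \{R\in\mathcal F:f(R)\ge u\}\text{ is hidden at }x\big\}.$$
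It is well defined because $\emptyset$ is never exposed.

No subfamily of $\{R\in\mathcal F:f(R)>\tilde f(x)\}$ is hidden at $x$. So for each nonempty subfamily, some $T$ exposes more than a $1/Q$ fraction of it. Choose such sets repeatedly, removing the exposed members each time. Since $2^n(1-1/Q)^{nQ}<1$, we obtain a collection $\mathcal T(x)$ of at most $nQ$ sets such that
$$\text{every }R\in\mathcal F\text{ with }f(R)>\tilde f(x)\text{ is exposed at }x\text{ by some }T\in\mathcal T(x).\tag{2}$$

Next we describe the value obtainable by buying a level set of $x$ and paying list prices for the rest. Let $\theta\ge0$ be the budget of the algorithm and $\beta\ge0$ that of the benchmark. For $v\in f(\mathcal F)$, put
$$\sigma_v(C)=\min\{c(S\setminus C):S\in\mathcal F,\ f(S)\ge v\}.$$
Call $v$ *reachable* from $x$ if
$$\sigma_v(\emptyset)\le\theta\qquad\text{or}\qquad\int_0^1\big(\theta-\sigma_v(x^t)\big)_+\,dt>\beta+\epsilon\lambda.$$
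The value $f(\emptyset)$ is always reachable. Let $\rho(x)$ be the largest reachable value. For a multiplicative factor $d\in[0,1]$, define
$$A_d=\max_{x\in[0,1]^V}\big[d\,\tilde f(x)-\rho(x)\big].\tag{3}$$
The maximum exists because both functions take finitely many values. None of these definitions involves $g$.

Algorithm 1 explores a tree of fractional points. In it, clip truncates each coordinate to $[0,1]$, and $z/c$ is coordinatewise division with $0/0=0$.

**Algorithm 1** Branching Search

```
X_0 = {0};  𝒞 = {∅}
for i = 0 to L³ − 1 do
    X_{i+1} = ∅
    for each x in X_i do                       (x is "visited")
        order V by nonincreasing x
        query g on every prefix, and add the prefixes to 𝒞
        z = marginal gains of min(g, λ) along this order
        add clip(x − ε z/c) to X_{i+1}
        add clip(x + ε 1_T) to X_{i+1} for every T in 𝒯(x)
    end for
end for
return the function g⁺(S) = min over C in 𝒞 of g(C) + c(S \ C)
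```

For $g\in\mathcal G_c$, monotonicity and submodularity give $g^+\ge g$. The algorithm is deterministic and uses $L^3$ rounds of queries. The number of queries is at most $n\sum_{i<L^3}(nQ+1)^i\le(nQ+1)^{L^3}$.

**THEOREM 2.** *Let $g\in\mathcal G_c$, and let $S\in\mathcal F$ maximize $f$ subject to $g^+(S)\le\theta$. Then $g(S)\le\theta$ and, for every $\beta\ge0$ and $d\in[0,1]$,*
$$f(S)\ge d\cdot\mathrm{OPT}_\beta-A_d.$$

*Proof.* Write $G=\min\{g,\lambda\}$, which also belongs to $\mathcal G_c$.

**CLAIM 1.** *For every $R\in\mathcal F$, some visited point $x$ has $\tilde f(x)\ge f(R)$ and $\hat G(x)\le g(R)+\epsilon\lambda$.*

Consider the potential $W(x)=\sum_ac_a(x_a-\mathbf 1_R(a))^2$. We have $W(0)=c(R)\le\lambda$, and clipping never increases $W$. Let $x$ be a visited point that violates one of the two conditions.

If $\tilde f(x)<f(R)$, then by (2) some $T\in\mathcal T(x)$ exposes $R$. By (1),
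$$W(x+\epsilon\mathbf 1_T)=W(x)-2\epsilon\Big(c(R\cap T)-\sum_{a\in T}c_ax_a\Big)+\epsilon^2c(T)<W(x)-2\epsilon^3\lambda.$$

Suppose instead that $\hat G(x)>g(R)+\epsilon\lambda$. The marginal vector satisfies $0\le z\le c$ and $z(V)\le\lambda$. Submodularity gives $z(R)\le G(R)\le g(R)$. The level sets of $x$ are prefixes, so $z\cdot x=\hat G(x)$. Hence
$$W(x-\epsilon z/c)=W(x)-2\epsilon\big(z\cdot x-z(R)\big)+\epsilon^2\sum_a\frac{z_a^2}{c_a}<W(x)-\epsilon^2\lambda.$$

In either case, $x$ has a child whose potential is lower by more than $\epsilon^3\lambda$. Since $W\ge0$, this cannot happen $L^3$ times in succession starting from the root. The claim follows.

Apply the claim to a set $R$ attaining $\mathrm{OPT}_\beta$, and put $v=\rho(x)$. We show that $f(S)\ge v$. If $\sigma_v(\emptyset)\le\theta$, this holds because $\emptyset\in\mathcal C$. Otherwise $\theta<\sigma_v(\emptyset)\le\lambda$, and
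$$\int_0^1G(x^t)\,dt\le\beta+\epsilon\lambda<\int_0^1\big(\theta-\sigma_v(x^t)\big)_+\,dt.$$
So some level set $C\in\mathcal C$ has $G(C)<\theta-\sigma_v(C)$. Then $G(C)<\lambda$, and hence $g(C)=G(C)$. The set attaining $\sigma_v(C)$ has value at least $v$, and its $g^+$-cost is below $\theta$. Therefore
$$f(S)\ge\rho(x)\ge d\,\tilde f(x)-A_d\ge d\cdot\mathrm{OPT}_\beta-A_d.\qquad\square$$

### 3.1 TIGHTNESS FOR EVERY OBJECTIVE

We now show that the error (3) is unavoidable for the given $f$, $\mathcal F$ and $c$.

**THEOREM 3.** *For all $\theta,\beta\ge0$ and $d\in[0,1]$, and every $q$-query algorithm, there is a cost $g\in\mathcal G_c$ on which, with probability at least $1/2$, the output $S$ satisfies*
$$g(S)>\theta\qquad\text{or}\qquad f(S)\le d\cdot\mathrm{OPT}_{\beta+5\epsilon\lambda}-A_d.$$

The proof rests on a construction that turns any hidden family into a hard cost. Call $\Phi:2^V\to[0,\lambda]$ a *profile* if $\Phi(\emptyset)=0$ and $0\le\Phi(C\cup\{a\})-\Phi(C)\le c_a$ for all $C$ and $a$. A profile need not be submodular.

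**LEMMA 1.** *For every profile $\Phi$, point $x\in[0,1]^V$ and $q$-query algorithm, there are $g\in\mathcal G_c$ and $R\in\mathcal F$ with*
$$f(R)\ge\tilde f(x),\qquad g(R)\le\hat\Phi(x)+3\epsilon\lambda,$$
*such that the output $S$ satisfies $g(S)\ge\Phi(S)$ with probability at least $1/2$.*

*Proof.* Put $C_0=\emptyset$. For $1\le l\le L$, put
$$C_l=x^{1-l\epsilon},\qquad B_l=C_l\setminus C_{l-1},\qquad w_l=\Phi(C_l)-\Phi(C_{l-1}),\qquad p_l=\min\{1,\ 1-(l-2)\epsilon\}.$$
The blocks $B_l$ partition $V$. The $w_l$ are nonnegative and sum to at most $\lambda$.

Draw $R$ from a distribution witnessing $\tilde f(x)$. For $0\le i\le j\le L$, define
$$Z_{ij}=(C_i\setminus R)\cup(C_j\cap R),\qquad y_{ij}=\sum_{l\le i}w_l+\sum_{i<l\le j}(p_lw_l+\epsilon^2\lambda),$$
and let $\psi_{ij}(T)=y_{ij}+c(T\setminus Z_{ij})$. The two costs are
$$g_R(T)=\min_{i\le j}\psi_{ij}(T),\qquad g_0(T)=\min_i\psi_{ii}(T).$$
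The pairs $(i,j)$ form a lattice under coordinatewise minimum and maximum. The sets $Z_{ij}$ respect these operations, and $y_{ij}$ is a function of $i$ plus a function of $j$. By Observation 1, both costs lie in $\mathcal G_c$.

The cost $g_0$ does not depend on $R$. It satisfies $g_0\ge\Phi$, because
$$\psi_{ii}(T)=\Phi(C_i)+c(T\setminus C_i)\ge\Phi(C_i\cup T)\ge\Phi(T).$$

*The set $R$ is cheap.* For $t\le1-l\epsilon$ we have $x^t\supseteq C_l$. Monotonicity of $\Phi$ then gives $\hat\Phi(x)\ge\sum_l(1-l\epsilon)w_l$. Since $Z_{0L}=R$,
$$g_R(R)\le y_{0L}=\sum_lp_lw_l+\epsilon\lambda\le\hat\Phi(x)+3\epsilon\lambda.$$

*The discount is hard to detect.* Fix $T$, and write $T_l=T\cap B_l$. Suppose that no $T_l$ exposes $R$. Then
$$c(R\cap T_l)\le p_l\,c(T_l)+\epsilon^2\lambda\quad\text{for all }l.$$
For $l=1$ this is trivial, since $p_1=1$. For $l\ge2$ it follows from (1), since $x_a+\epsilon\le p_l$ on $B_l$. Consequently,
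$$\psi_{ij}(T)\ge\sum_{l\le i}w_l+\sum_{i<l\le j}\big(p_lw_l+(1-p_l)c(T_l)\big)+\sum_{l>j}c(T_l).\tag{4}$$
The numbers $p_l\in[0,1]$ are nonincreasing. So there is a random index $J\in\{i,\dots,j\}$ with $\Pr[J\ge l]=p_l$ for $i<l\le j$. The right side of (4) is exactly $\mathbb E\,\psi_{JJ}(T)$, which is at least $g_0(T)$. Hence $g_R(T)=g_0(T)$.

It follows that $\Pr[g_R(T)\ne g_0(T)]\le L/Q=1/(2(q+1))$. By Observation 2, the output on $g_R$ satisfies $g_R(S)=g_0(S)\ge\Phi(S)$ with probability at least $1/2$. Fix an $R$ in the support for which this holds, and take $g=g_R$. □

*Proof of Theorem 3.* Let $x$ attain (3). It suffices to find a cost with $\mathrm{OPT}_{\beta+5\epsilon\lambda}\ge\tilde f(x)$ on which, with probability at least $1/2$, the output exceeds the budget or has value at most $\rho(x)$. If $\rho(x)$ is the largest value of $f$, take $g=0$.

Otherwise, let $v$ be the next value of $f$ above $\rho(x)$. It is not reachable, so we can choose $\theta'$ with
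$$\theta<\theta'\le\min\{\sigma_v(\emptyset),\ \theta+\epsilon\lambda\}.$$
Then $\Phi=(\theta'-\sigma_v)_+$ is a profile, and $\hat\Phi(x)\le\beta+2\epsilon\lambda$. Lemma 1 gives a cost $g$ and a set $R$ with $f(R)\ge\tilde f(x)$ and $g(R)\le\beta+5\epsilon\lambda$. Any $S$ with $f(S)\ge v$ has $\sigma_v(S)=0$, so $\Phi(S)=\theta'>\theta$. The output has $g(S)\ge\Phi(S)$ with probability at least $1/2$, and the theorem follows. □

**Interpretation.** Suppose that a randomized $q$-query algorithm, tailored to $f$ and $c$, returns with probability $2/3$ a feasible set of value at least $d\cdot\mathrm{OPT}_\theta-A$ for every $g\in\mathcal G_c$. Assume $\theta\ge5\epsilon\lambda$ and take $\beta=\theta-5\epsilon\lambda$. Theorem 3 gives $A\ge A_d$. By Theorem 2, Algorithm 1 achieves the same $d$ and $A$ against $\mathrm{OPT}_{\theta-5\epsilon\lambda}$. Up to this slack and a polynomial increase in queries, neither randomness nor more than $1/\epsilon^3$ rounds of adaptivity helps for any objective.

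## 4 FROM BUDGETS TO DIFFERENCES

The same queries and the same hard costs settle DIFF-C. Let
$$\Pi(C)=\max_{S\in\mathcal F}\big[f(S)-c(S\setminus C)\big]$$
be the best profit when $C$ is free and all other elements are sold at list price. Define
$$\Gamma=\sup_{x\in[0,1]^V}\big[\tilde f(x)-\hat\Pi(x)\big],\qquad E_d=d\,\Gamma-(1-d)\,\Pi(\emptyset).$$

**THEOREM 4.** *In the setting of Section 3, the following hold for every $d\in[0,1]$.*

*(a) For every $g\in\mathcal G_c$, a set $S\in\mathcal F$ maximizing $f-g^+$ satisfies $h(S)\ge d\,h^*-E_d-\epsilon\lambda$.*

*(b) For every $q$-query algorithm there is a cost $g\in\mathcal G_c$ on which the output satisfies $h(S)\le d\,h^*-E_d+4\epsilon\lambda$ with probability at least $1/2$.*

*Proof.* (a) We have
$$h(S)\ge f(S)-g^+(S)=\max_{C\in\mathcal C}[\Pi(C)-g(C)]\ge\Pi(\emptyset).$$
Since $\Pi(C)-\lambda\le\Pi(\emptyset)$, it follows that $h(S)\ge\Pi(C)-G(C)$ for every $C\in\mathcal C$, where again $G=\min\{g,\lambda\}$. Apply Claim 1 to a maximizer $R$ of $h$, and average over the level sets of the resulting $x$:
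$$h(S)\ge\hat\Pi(x)-\hat G(x)\ge\tilde f(x)-\Gamma-g(R)-\epsilon\lambda\ge h^*-\Gamma-\epsilon\lambda.$$
Combine this bound and $h(S)\ge\Pi(\emptyset)$ with weights $d$ and $1-d$.

(b) Choose $x$ with $\tilde f(x)-\hat\Pi(x)\ge\Gamma-\epsilon\lambda$. Apply Lemma 1 to the profile $\Phi=\Pi-\Pi(\emptyset)$. The resulting cost has
$$h^*\ge h(R)\ge\Pi(\emptyset)+\Gamma-4\epsilon\lambda.$$
With probability at least $1/2$, the output has $g(S)\ge\Phi(S)\ge f(S)-\Pi(\emptyset)$. In that event $h(S)\le\Pi(\emptyset)\le d\,h^*-E_d+4\epsilon\lambda$. □

**Evaluating the Formula.** Take unit prices and the size bound $k\le n/2$. We show that $\Gamma\le k(1-k/n)+3\epsilon k$ for every objective.

Given $x$, let $\mu_a=\Pr[a\in R]$ under a distribution witnessing $\tilde f(x)$. Averaging $\Pi(x^t)\ge f(R)-|R\setminus x^t|$ over $R$ and $t$ gives
$$\tilde f(x)-\hat\Pi(x)\le\sum_a\mu_a(1-x_a).$$
By (1), every $T$ satisfies $\mu(T)\le x(T)+\epsilon|T|+\epsilon^2k+k/Q$. Integrating over the level sets $T=\mu^t$ gives $\sum_a\mu_a^2\le\sum_a\mu_ax_a+3\epsilon k$. Finally, $\sum_a\mu_a(1-\mu_a)\le k(1-k/n)$, because $\mu(V)\le k\le n/2$. This proves the bound.

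The objective $f(S)=|S|$ attains $\Gamma\ge k(1-k/n)$ whenever $\ln Q\le8\epsilon^3k$. Indeed, at the point $x\equiv k/n$, Hoeffding's inequality for sampling without replacement shows that a fixed set exposes a uniform $k$-set with probability at most $e^{-8\epsilon^3k}$. So $\tilde f(x)=k$, while $\hat\Pi(x)=k^2/n$.

### 4.1 AN EFFICIENTLY COMPUTABLE ERROR

We do not know how to evaluate $\Gamma$ efficiently in general. When $f$ is submodular and prices are unrestricted, a simpler quantity describes the optimal error up to a constant factor and a sampling term.

Let $f$ be nonzero, monotone and submodular with $f(\emptyset)=0$, and return to the constraint $|S|\le k$. Put $M=\max_{|S|\le k}f(S)$ and $m=\max_af(\{a\})$. Define
$$D=\max\{f(S_1)+f(S_2):\ S_1\cap S_2=\emptyset,\ |S_1|,|S_2|\le k\}-M.$$
This is the amount by which two disjoint solutions together exceed the best single one.

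Algorithm 2 uses two known polynomial-time subroutines. The first is exact submodular minimization [Grötschel et al., 1981]. The second is a deterministic $1/e$-approximation for maximizing a nonnegative submodular function over sets of size at most $k$ [Buchbinder and Feldman, 2018].

**Algorithm 2** DIFF-C with Additive Error Computation

```
X = result of k greedy steps on f, ignoring g
w_a = gain of a when it was added to X;  w_a = 0 for a outside X
S = a subset of X maximizing w(S) − g(S)
T = a 1/e-approximate maximizer of f − w over sets of size at most k
return S and A = e · (f(T) − w(T))
```

**THEOREM 5.** *Let $f$ be as above, and put $\xi=m+\sqrt{\tfrac12mM\ln(2k(q+1))}$.*

*(a) With value oracles for $f$ and $g$, Algorithm 2 runs in polynomial time. For every cost $g$, it returns $S$ and $A$ with $h(S)\ge h^*-A$ and $A\le2eD$.*

*(b) For every $q$-query algorithm there is a cost $g$ with $h^*\ge D/4-\xi$ on which the output has $h(S)\le0$ with probability at least $1/2$.*

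*Hence, if a $q$-query algorithm guarantees $h(S)\ge d\,h^*-A'$ for this $f$ and all costs, with probability $2/3$, then $A'\ge d\,(A/(8e)-\xi)$.*

*Proof.* (a) Submodularity and monotonicity give $w(Z)\le f(Z)$ for every $Z$. Thus $f-w$ is nonnegative and submodular, and both subroutines apply. With $\Delta=\max_{|Z|\le k}[f(Z)-w(Z)]$, we get $\Delta\le A\le e\Delta$. If $O$ maximizes $h$, then
$$h(S)\ge w(S)-g(S)\ge w(O\cap X)-g(O\cap X)\ge w(O)-g(O)\ge h^*-\Delta.$$

It remains to show that $\Delta\le2D$. For $|Z|\le k$,
$$f(Z)-w(Z)=f(Z)+w(X\setminus Z)-f(X)\le D+M-f(X).$$
Let $X^*$ be a $k$-set of value $M$. By the greedy rule, the gain of any $a\notin X$ with respect to $X$ is at most $w_b$ for every $b\in X$. Since $|X^*\setminus X|=|X\setminus X^*|$,
$$M-f(X)\le w(X\setminus X^*)\le f(X\setminus X^*)\le D.$$
The last step applies the definition of $D$ to $X^*$ and $X\setminus X^*$.

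(b) Let $S_1,S_2$ attain $D$, and put $Y=S_1\cup S_2$ and $K=\min\{M,f(Y)\}$. Split $Y$ into pairs, with at most one element left over. Form $R$ by independently choosing a uniform element from each pair, and including the leftover element with probability $1/2$. Then $|R|\le k$.

By submodularity, choosing exactly one element of a pair is at least as good in expectation as tossing two independent fair coins. For independent fair coins on $Y$, Feige et al. [2011] show that the expected value is at least $\frac14[f(\emptyset)+f(S_1)+f(S_2)+f(Y)]$. Therefore
$$\mathbb Ef(R)\ge\tfrac14\big(D+M+f(Y)\big)\ge D/4+K/2.$$

Put $c_a=f(\{a\})$ and $\tau=\xi-m$, and define
$$g_0(Z)=\min\{c(Z),\ K+c(Z\setminus Y)\},\qquad g_R(Z)=\min\{g_0(Z),\ K/2+\tau+c(Z\setminus R)\}.$$
Both are costs, by Observation 1 for the chain $\emptyset\subseteq R\subseteq Y$. Subadditivity of $f$ gives $f(Z)\le g_0(Z)$ whenever $|Z|\le k$.

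Fix $Z$ and put $s=\min\{c(Z\cap Y),K\}$, so that $g_0(Z)=s+c(Z\setminus Y)$. Choose weights $0\le b_a\le c_a$, supported on $Z\cap Y$, with total $s$. If $b(R)\le s/2+\tau$, then
$$K/2+\tau+c(Z\setminus R)\ge K/2+s/2+c(Z\setminus Y)\ge g_0(Z),$$
and so $g_R(Z)=g_0(Z)$. The variable $b(R)$ has mean $s/2$. It is a sum of independent terms whose squared ranges total at most $\sum_ab_a^2\le mM$. Hoeffding's inequality gives
$$\Pr[g_R(Z)\ne g_0(Z)]\le e^{-2\tau^2/(mM)}=\frac1{2k(q+1)}.$$

Since $0\le f(R)\le M\le km$, the event $f(R)\ge\mathbb Ef(R)-m$ has probability at least $1/k$. Condition on it. Every remaining $R$ has
$$f(R)-g_R(R)\ge(D/4+K/2-m)-(K/2+\tau)=D/4-\xi.$$
Each fixed set now distinguishes $g_R$ from $g_0$ with probability at most $1/(2(q+1))$. By Observation 2 and averaging, for some remaining $R$ the output has $g_R(S)=g_0(S)\ge f(S)$ with probability at least $1/2$. □

The term $\xi$ is negligible when, for example, $D=\Omega(M)$ and $m\log(kq)=o(M)$. On a particular cost, the error of Padmanabhan et al. [2023] may be smaller than $A$, because it also depends on $g$. Part (b) bounds its worst case from below, for every objective.

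## 5 CONCLUSIONS

For monotone submodular costs, no polynomial-query procedure finds a near-best approximation factor on every instance of SCSK-C, even when a short proof of optimality exists. For a fixed objective and price list, the hidden extension determines the best additive error of both SCSK-C and DIFF-C, up to a slack of $O(\epsilon\lambda)$ and a polynomial change in the number of queries. Two questions remain open here. One is whether SCSK-C has a similar characterization with slack $\epsilon\theta$ when $\theta$ is much smaller than $\lambda$. The other is the best constant that a polynomial-time algorithm can achieve in place of $8e$ in Theorem 5.

## References

E. Balkanski, S. Qian, and Y. Singer. Instance specific approximations for submodular maximization. In *ICML*, 2021.

N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms*, 14(3), 2018.

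A. Clementi, A. Monti, and R. Silvestri. Selective families, superimposed codes, and broadcasting on unknown radio networks. In *SODA*, 2001.

A. Ene, J. Vondrák, and Y. Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *SODA*, 2013. Full version: arXiv:1503.03905.

U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

G. Goel, C. Karande, P. Tripathi, and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.

M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

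M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2), 1981.

S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In *FOCS*, 2009.

R. Iyer and J. Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. In *UAI*, 2012.

R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In *NIPS*, 2013.

M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *UAI*, 2005.

M. R. Padmanabhan, Y. Zhu, S. Basu, and A. Pavan. Maximizing submodular functions under submodular constraints. In *UAI*, 2023.

P. Perrault, J. Healey, Z. Wen, and M. Valko. On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions. arXiv:2101.01631, 2021.

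Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

L. Zhang, X. Tang, and J. Tang. Data-dependent evaluations for budgeted submodular maximization. arXiv:2607.05759, 2026.
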